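# WHEN THE INCREMENTAL SVD CONVERGES ON DETERMINISTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the recursion that appends a column to a rank $k$ factorization and then deletes the smallest singular value. The arithmetic is exact, the $n$ appended columns of $A$ have a fixed length $m$ and norm at most 1, and no statistical model is assumed. We prove that whenever $AA^T/n$ has a limit, a single pass converges to the best rank $k$ approximations of that limit, for almost every starting block whose singular values exceed 1. This threshold cannot be lowered, even for $k=1$. If the limit has rank at least $k$, then for almost every start of any size the angle estimate of Chahlaoui, Gallivan, and Van Dooren tends to zero when the run converges and to infinity when it does not. Without assuming a limit, we show that $k$ random starting columns reduce the worst-case error factor from $\sqrt n$ to $O(\sqrt{mk\log(kn)})$ with high probability. A factor of order $\sqrt{(m-k)\log n}$ does occur as $n\to\infty$. The proofs rest on the invertibility of a generic step and on a formula for its Jacobian.

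**Key words.** singular value decomposition, dominant subspace, incremental algorithm, global convergence

**AMS subject classifications.** 15A18, 65F15, 65F55

## 1. Introduction.

Proper orthogonal decomposition, image compression, and text retrieval all require the dominant subspace of a matrix whose columns are seen only once. Write this matrix as

$$A=\begin{bmatrix}B_0&a_1&\dots&a_n\end{bmatrix},\qquad B_0\in\mathbb R^{m\times k},\qquad 1\le k<m, \tag{1.1}$$

and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. The incremental SVD [4], [7], [8], [14] starts from $B_0$, appends one column at a time, and truncates to rank $k$ after each step. It returns an approximation $\hat A=AVV^T$, where $V^TV=I_k$, with singular values $\hat\sigma_j^{(n)}$.

Chahlaoui, Gallivan, and Van Dooren [8] gave an implementation that costs about $8mk$ operations per column. They proved that each deleted singular value $\mu_t$ is at most $\sigma_{k+1}$, so that

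$$\|A-\hat A\|_F^2=\sum_{t=1}^n\mu_t^2\le n\,\sigma_{k+1}^2. \tag{1.2}$$

By modeling the deleted vectors as random noise, they also arrived at the estimate

$$\tan\hat\theta_n=\frac{\hat\mu_n^2}{(\hat\sigma_k^{(n)})^2-\hat\mu_n^2},\qquad \hat\mu_n\doteq\max_{t\le n}\mu_t, \tag{1.3}$$

for the largest angle $\theta_n$ between the computed and the exact left dominant subspaces.

These results leave open whether a long run finds the dominant subspace, and whether (1.3) can tell. The method certainly can fail. If $\sigma_k(B_0)>1$ and every $a_t$ is the same unit vector orthogonal to $B_0$, then every new column is deleted. The error is $\sqrt n$, although $\sigma_2\le\|B_0\|_2$. Arora, Cotter, and Srebro [3] describe a similar failure for independent samples.

Later analyses give a posteriori bounds that accumulate the deleted values [9], or treat repeated passes through a fixed matrix [4]. Other methods are better understood. Frequent Directions [11] shrinks the retained singular values and thereby obtains worst-case bounds that are stronger than those of section 4. Oja's iteration, with suitable step sizes, converges for independent samples [2]. For $k=1$ it also handles arbitrary data if $\sigma_1^2/\sigma_2^2$ is at least of order $\log m\log n$ [16]. We know of no published global convergence theorem for one pass of the unmodified recursion.

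In this paper we prove such a theorem for columns of norm at most 1, under the sole further assumption on the data that $AA^T/n$ converges. Independence, stationarity, and a spectral gap are not needed, so the theorem applies to snapshots of a deterministic trajectory. Outside a null set of starts, the run converges unless (1.3) tends to infinity, and this cannot happen if $\sigma_k(B_0)>1$.

There is no noise in this setting to push the iterates away from a bad state, and smaller starts can indeed be trapped on an open set. Our main tool is a volume inequality: deleting energy forces the recursion to expand volume in its state space, and the available volume grows only polynomially with $n$. The same inequality replaces the factor $n$ in (1.2) by one that is logarithmic in $n$, for any bounded data and a random start. All results assume exact arithmetic and concern long sequences. They do not improve (1.2) when $n\le m$.

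Sections 2 and 3 derive the inverse of a step and the volume inequality. Section 4 contains the bounds for finite $n$, and section 5 the convergence theorem. Section 6 gives two examples on the sharpness of these results. Two technical proofs are deferred to the appendix.

## 2. The recursion and its inverse.

We assume throughout that $\|a_t\|_2\le1$ and that $B_0$ has rank $k$. In sections 2–5 each $a_t$ may also be a block of columns. A norm without subscript is the Frobenius norm, and eigenvalues $\lambda_j(\cdot)$ are in nonincreasing order.

Let $\mathcal M$ be the manifold of positive semidefinite $m\times m$ matrices of rank $k$, with the volume induced by the Frobenius inner product. Its dimension is $d=mk-k(k-1)/2$. For $C\in\mathcal M$ we write $C=Q\Lambda Q^T$, with $Q^TQ=I_k$ and $\Lambda$ diagonal, and we set $P=QQ^T$. The normal space at $C$ consists of the symmetric matrices $Q_\perp WQ_\perp^T$, where $[Q\ \,Q_\perp]$ is orthogonal.

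Let $\pi(X)$ be obtained from a symmetric matrix $X$ by keeping its $k$ largest eigenvalues and setting the others to zero, with ties broken arbitrarily. With $H_t=a_ta_t^T$, the algorithm is

$$C_0=B_0B_0^T,\qquad C_t=\pi(C_{t-1}+H_t),\qquad D_t\doteq C_{t-1}+H_t-C_t. \tag{2.1}$$

The map $B_0\mapsto C_0$ is a submersion, so a statement that holds for almost every $C_0$ holds for Lebesgue almost every $B_0$.

By Weyl's inequalities, the eigenvalues $\lambda_j(C_t)=(\hat\sigma_j^{(t)})^2$ are nondecreasing in $t$, and

$$D_t\succeq0,\quad C_tD_t=0,\quad \mu_t^2\doteq\|D_t\|_2\le\min\{1,\lambda_k(C_t)\},\quad \|C_t-C_{t-1}\|_2\le1. \tag{2.2}$$

Since $C_n=AVV^TA^T$, the error satisfies

$$(A-\hat A)(A-\hat A)^T=AA^T-C_n=\sum_{t=1}^nD_t\doteq E_n. \tag{2.3}$$

In particular, $C_t\preceq AA^T$ for $t\le n$.

The map $\pi$ is smooth at any $X$ whose eigenvalues $x_i$ satisfy $x_k>x_{k+1}$. In an eigenbasis of $X$, first order perturbation theory gives

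$$(\pi'(X)\Delta)_{ij}=\begin{cases}\Delta_{ij},&i,j\le k,\\ \Delta_{ij}\,x_j/(x_j-x_i),&j\le k<i,\\ 0,&i,j>k;\end{cases} \tag{2.4}$$

see [10] for a geometric account. The derivative of the dominant spectral projector has zero diagonal blocks, and entries $\Delta_{ij}/(x_j-x_i)$ for $j\le k<i$.

Consider now one step $C_+=\Phi_H(C)\doteq\pi(C+H)$. Let $x_i$ be the eigenvalues of $C+H$, and put $S=Q^TQ_+$. We call the step *regular* if $x_k>x_{k+1}$ and $S$ is nonsingular. For fixed $H$ this is an open condition on $C$.

A regular step can be undone. The deleted matrix annihilates $Q_+$, so $Y\doteq(C_+-H)Q_+$ equals $CQ_+=Q\Lambda S$. Hence

$$C=Y(Q_+^TY)^{-1}Y^T. \tag{2.5}$$

This inverse is an instance of the orthographic retraction of [1].

By (2.4), the derivative of $\Phi_H$ is the orthogonal projection from the tangent space at $C$ to that at $C_+$, followed by a diagonal scaling. Complementary minors of an orthogonal matrix have equal modulus. The projection therefore has the same absolute determinant as the projection between the two normal spaces. The latter is the congruence $W\mapsto GWG^T$ on symmetric matrices of order $m-k$, where $G=(Q_+)_\perp^TQ_\perp$. Its determinant is $(\det G)^{m-k+1}$, and $|\det G|=|\det S|$, again by complementary minors. We have proved the following theorem.

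THEOREM 2.1. *On its regular set, $\Phi_H$ is a diffeomorphism onto an open subset of $\mathcal M$. Its inverse is (2.5), and its Jacobian is*

$$J=|\det S|^{m-k+1}\prod_{j\le k<i}\Big(1-\frac{x_i}{x_j}\Big)^{-1}. \tag{2.6}$$

The next lemma is proved in the appendix.

LEMMA 2.2. *For every $H\succeq0$, the step is regular for almost every $C\in\mathcal M$.*

Diffeomorphisms pull null sets back to null sets, so induction on $T$ gives a corollary.

COROLLARY 2.3. *Fix the data. For almost every start all steps are regular. For each $T$ and each null set $\mathcal B\subset\mathcal M$, almost every start has $C_T\notin\mathcal B$.*

We will also need to compare two nearby states. Let $Z$ range over a compact subset of $\mathcal M$. Let $C$ and $\tilde C=C+\Delta$ be points of $\mathcal M$ such that $C/s$ and $\tilde C/s$ are within $\epsilon$ of $Z$, where $\epsilon$ and $1/s$ are small. Since $\pi(C)=C$ and $\pi$ is positively homogeneous,

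$$\Phi_H(C)-C=\int_0^1\pi'\big((C+\tau H)/s\big)H\,d\tau .$$

We subtract this from the same identity for $\tilde C$ and use that $\pi''$ is Lipschitz near $Z$. Uniformly for $\|H\|_2\le1$, this yields

$$\Phi_H(\tilde C)-\Phi_H(C)=\Delta+\frac1s\,\pi''(Z)[H,\Delta]+O\Big(\frac{\epsilon+1/s}{s}\Big)\|\Delta\|. \tag{2.7}$$

If $H$ commutes with $Z$, differentiation of (2.4) along $Z+\tau H$ gives

$$\pi''(Z)[H,\Delta]=P_\perp H\Delta Z^\dagger+Z^\dagger\Delta HP_\perp, \tag{2.8}$$

where $P_\perp$ is the projector on $\ker Z$ and $Z^\dagger$ is the pseudoinverse.

## 3. A volume inequality.

The first factor in (2.6) contracts and the second expands. In this section we show that the total contraction is bounded, provided that the deleted values stay below the retained ones.

Suppose that $x_{k+1}\le\nu<\lambda_k(C)$ for some $\nu>0$. Then

$$C\preceq C+H\preceq F\doteq C_++\nu(I-P_+).$$

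The inequality $Q\Lambda Q^T\preceq F$ is equivalent to $Q^TF^{-1}Q\preceq\Lambda^{-1}$. Substituting $F^{-1}=Q_+\Lambda_+^{-1}Q_+^T+\nu^{-1}(I-P_+)$, we find

$$0\prec I-\nu\Lambda^{-1}\preceq S(I-\nu\Lambda_+^{-1})S^T.$$

The step is therefore regular, and

$$(\det S)^2\ge\frac{\det(I-\nu\Lambda^{-1})}{\det(I-\nu\Lambda_+^{-1})}. \tag{3.1}$$

Let $\mathcal G_\nu$ be the set of starts for which $\lambda_k(C_0)>\nu$ and $\mu_t^2\le\nu$ for all $t$. By (2.2), $\mathcal G_1$ is simply the set where $\lambda_k(C_0)>1$. On $\mathcal G_\nu$ all steps are regular, and the bounds (3.1) telescope. Since $(1-x)^{-1}\ge e^x$ for $0\le x<1$, the Jacobian $J_n$ of $C_0\mapsto C_n$ satisfies

$$J_n\ge\det(I-\nu\Lambda_0^{-1})^{(m-k+1)/2}\,e^{L_n},\qquad L_n\doteq\sum_{t=1}^n\operatorname{tr}(D_t)\operatorname{tr}(\Lambda_t^{-1}). \tag{3.2}$$

In spectral coordinates the volume element of $\mathcal M$ is [17]

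$$c_{m,k}\prod_{i<j\le k}(\lambda_i-\lambda_j)\prod_{j\le k}\lambda_j^{m-k}\;d\lambda\,dQ, \tag{3.3}$$

where $c_{m,k}$ is a constant and $dQ$ is the uniform probability measure on orthonormal $k$-frames. The set $\{\lambda_1\le R\}$ thus has volume at most $c_{m,k}R^d$. Moreover, $C_0\mapsto C_n$ is injective on $\mathcal G_\nu$, and $\lambda_1(C_n)\le\lambda_1(C_0)+n$. A change of variables now gives the following result.

THEOREM 3.1. *For all data with $\|a_t\|_2\le1$, and all $\nu,R>0$,*

$$\int_{\mathcal G_\nu\cap\{\lambda_1\le R\}}\det(I-\nu\Lambda_0^{-1})^{(m-k+1)/2}\,e^{L_n}\,d\mathrm{vol}(C_0)\le c_{m,k}(R+n)^d. \tag{3.4}$$

*Consequently, $L_n=O(\log n)$ for almost every start in $\mathcal G_\nu$.*

For the last assertion, restrict to the starts with $\nu+1/R\le\lambda_k\le\lambda_1\le R$. By (3.4), those with $L_n>(d+2)\log n$ have volume $O(n^{-2})$. Apply the Borel–Cantelli lemma and let $R\to\infty$.

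## 4. Accuracy bounds for a random start.

We now place $k$ random columns in front of the data. Let $B_0=Q_0\Lambda_0^{1/2}$, where $Q_0$ is a uniformly distributed orthonormal frame. Choose the diagonal entries of $\Lambda_0$ independently of $Q_0$ and of each other, with

$$\lambda_j\ \text{uniform on}\ \Big[3-\frac{2j-1}{2k},\ 3-\frac{2j-2}{2k}\Big]. \tag{4.1}$$

These entries lie in $[2,3]$ and are at least $1/(2k)$ apart. By (3.3), the density of $C_0$ is at most

$$c_{m,k}^{-1}\,(2k)^{k(k+1)/2}\,2^{-k(m-k)}.$$

For $\nu=1$, the weight in (3.4) is at least $2^{-k(m-k+1)/2}\ge2^{-k(m-k)}$ on these starts. Hence $\mathbb E\,e^{L_n}\le(2k(n+3))^{mk}$. By Markov's inequality, with probability at least $1-\delta$,

$$L_n\le\ell\doteq mk\log\big(2k(n+3)\big)+\log(1/\delta). \tag{4.2}$$

THEOREM 4.1. *Fix any $a_1,\dots,a_n$ with $\|a_t\|_2\le1$, choose $B_0$ as above, and let $A$ be given by (1.1). With probability at least $1-\delta$,*

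$$\|A-\hat A\|_F^2\le\frac{\ell}{k-r}\,\sigma_{r+1}^2\qquad(0\le r<k), \tag{4.3}$$

$$\|A-\hat A\|_F^2\le2\sum_{j>k}\sigma_j^2+2\ell\,\sigma_{k+1}^2. \tag{4.4}$$

*In particular, $\|A-\hat A\|_2\le2\sqrt\ell\,\sigma_{k+1}$.*

*Proof.* Assume (4.2). By (2.3), the squared error is $\sum_t\operatorname{tr}D_t$. From $C_t\preceq AA^T$ we get $\operatorname{tr}\Lambda_t^{-1}\ge(k-r)/\sigma_{r+1}^2$, which gives (4.3).

For (4.4), the steps with $\lambda_k(C_t)\le2\sigma_{k+1}^2$ contribute at most $2\sigma_{k+1}^2L_n$. Let $U$ contain $k$ dominant left singular vectors of $A$. At every other step, the inequality $U_\perp^TC_tU_\perp\preceq\sigma_{k+1}^2I$ implies

$$\|U^T(I-P_t)\|_2^2=\|U_\perp^TQ_t\|_2^2\le\tfrac12 .$$

Since $P_tD_t=0$, this gives $\operatorname{tr}(U^TD_tU)\le\frac12\operatorname{tr}D_t$, or equivalently

$$\operatorname{tr}D_t\le2\operatorname{tr}(U_\perp^TD_tU_\perp). \tag{4.5}$$

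These steps contribute at most $2\operatorname{tr}(U_\perp^TAA^TU_\perp)=2\sum_{j>k}\sigma_j^2$. The last assertion follows from (4.4) and $m\le\ell$. $\square$

REMARK 4.1. *Dropping the first $k$ columns of $\hat A$ leaves an approximation of the data alone, with no larger error. Each $\sigma_j^2$ exceeds the corresponding value for the data by at most 3. The example in section 1 shows that no fixed start of this size can replace the random one.*

## 5. Convergence.

In this section we fix an infinite sequence of data with

$$\|a_t\|_2\le1,\qquad\frac1n\sum_{t=1}^nH_t\longrightarrow\Gamma. \tag{5.1}$$

Let $\gamma_1\ge\dots\ge\gamma_m$ be the eigenvalues of $\Gamma$. We call a run *convergent* if the distance from $X_n\doteq C_n/n$ to the set of best Frobenius norm approximations of $\Gamma$ of rank at most $k$ tends to zero.

A convergent run is asymptotically as good as the truncated SVD of $A$:

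- If $j\le k$ and $\gamma_j>0$, then $\hat\sigma_j^{(n)}/\sigma_j\to1$.
- If $\gamma_{k+1}>0$, then by (2.3) the ratio of the error to the optimal error tends to 1, in both the 2-norm and the Frobenius norm.
- If $\gamma_k>\gamma_{k+1}$, then $X_n\to\pi(\Gamma)$ and $\theta_n\to0$. The angle $\phi_n$ between the right subspaces also tends to zero, because $(\sigma_k^2-\sigma_{k+1}^2)\sin^2\phi_n\le\sum_{j\le k}\sigma_j^2-\|AV\|^2$.

The sequences $\hat\mu_n$ and $\hat\sigma_k^{(n)}$ are nondecreasing, and the first is bounded. By (2.2), the limit

$$\omega\doteq\lim_{n\to\infty}\hat\mu_n/\hat\sigma_k^{(n)}$$

exists and lies in $[0,1]$. The estimate (1.3) tends to zero if $\omega=0$ and to infinity if $\omega=1$. We can now state the main result.

THEOREM 5.1. *For every sequence of data satisfying (5.1), the following statements hold for almost every $B_0\in\mathbb R^{m\times k}$.*

(i) *If $\omega<1$, the run is convergent. This applies whenever $\sigma_k(B_0)>1$, and more generally whenever $\hat\sigma_k^{(n)}>1$ for some $n$.*

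(ii) *If $\gamma_k>0$, then either $\omega=0$ and the run is convergent, or $\omega=1$ and it is not.*

We first identify the possible limits. Let $\mathcal Z$ be the set of matrices $Z\succeq0$ of rank at most $k$ with $Z(\Gamma-Z)=0$. Such a matrix commutes with $\Gamma$ and is obtained by keeping at most $k$ eigenpairs of $\Gamma$. Grouping the elements of $\mathcal Z$ by their spectrum divides it into finitely many compact *classes*.

LEMMA 5.2. *For every start there is a class $\mathcal Z_*$ such that*

$$\operatorname{dist}(X_n,\mathcal Z_*)\to0,\qquad\max_{n\le t\le2n}\|X_t-X_n\|\to0.$$

*Proof.* Interpolate $C_t$ and $E_t$ linearly, and put $X(s)=e^{-s}C(e^s)$. This function is bounded and Lipschitz for $s\ge0$. Every sequence $s_i\to\infty$ therefore has a subsequence along which $X(s_i+\cdot)$ converges locally uniformly to a Lipschitz path $x$. With $n_i=e^{s_i}$, define for $\tau>0$

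$$c(\tau)\doteq\tau x(\log\tau)=\lim_i\frac{C(n_i\tau)}{n_i},\qquad w(\tau)\doteq\tau\Gamma-c(\tau)=\lim_i\frac{E(n_i\tau)}{n_i}.$$

Then $c(\tau)\succeq0$, and its rank is at most $k$. By (2.2), for integers $p<q$,

$$\|C_p(E_q-E_p)\|_2=\Big\|\sum_{p<t\le q}(C_p-C_t)D_t\Big\|_2\le(q-p)^2.$$

In the limit, $\|c(\tau)(w(\tau+h)-w(\tau))\|_2\le h^2$. Hence $c\dot w=0$ wherever $c$ is differentiable.

At such a point let $P_\perp$ be the projector on $\ker c(\tau)$. For $v$ in this kernel, the function $v^Tc(\cdot)v$ has a minimum at $\tau$, so $P_\perp\dot cP_\perp=0$. It follows that $\dot w=P_\perp\dot wP_\perp=P_\perp\Gamma P_\perp$, and hence

$$\dot x=(\Gamma-x)-P_\perp(\Gamma-x)P_\perp\qquad\text{almost everywhere}. \tag{5.2}$$

The right-hand side is an orthogonal projection of $\Gamma-x$. Thus $f(x)\doteq\frac12\|\Gamma-x\|^2$ has derivative $-\|\dot x\|^2$. If $f(x)$ is constant on an interval, then $x$ is constant there, and it belongs to $\mathcal Z$ by (5.2).

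We claim that $f(X(s))$ converges. Otherwise, since $f(\mathcal Z)$ is finite, it crosses some interval $[\alpha,\alpha']$ with $\alpha\notin f(\mathcal Z)$ upward infinitely often. By Lipschitz continuity there are $h>0$ and $s_i\to\infty$ such that $f(X(s_i))=\alpha$ and $f(X(s))\ge\alpha$ on $[s_i,s_i+h]$. A limit path then has $f(x)=\alpha$ on $[0,h]$, which is impossible.

Every limit path is therefore a constant in $\mathcal Z$. This proves the second assertion and shows that $\operatorname{dist}(X_n,\mathcal Z)\to0$. The classes are separated and $X_{n+1}-X_n\to0$, so only one class is approached. $\square$

REMARK 5.1. *On $\mathcal M$, (5.2) is a rescaled form of the equation of dynamical low-rank approximation [12]. The crossing argument is familiar from stochastic approximation [6]. The derivation above remains valid when the rank drops in the limit.*

A class whose elements are not best approximations is of one of two types:

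(a) its elements have rank less than $k$ and differ from $\Gamma$;

(b) its elements have rank $k$, and $\rho\doteq\lambda_1(\Gamma-Z)/\lambda_k(Z)>1$.

Type (a) lies where $\pi$ is not smooth, and we exclude it by the volume inequality. Type (b) consists of saddle points. For these we adapt the invariant cone argument of stable manifold theory; see [13], [15] for the use of that theory in showing that gradient methods avoid saddles.

For $Z$ in any class $\mathcal Z_*$ of rank $k$, (2.8) gives

$$\mathcal L_Z\Delta\doteq\pi''(Z)[\Gamma,\Delta]=(\Gamma-Z)\Delta Z^\dagger+Z^\dagger\Delta(\Gamma-Z).$$

This operator is self-adjoint. Its eigenvalues are zero and the ratios of an omitted eigenvalue of $\Gamma$ to a retained one. They depend only on the class, and the largest is $\rho$.

Suppose that $\rho>0$, and let $\Pi_Z$ be the spectral projector of $\mathcal L_Z$ for $\rho$. Its range is spanned by the matrices $uv^T+vu^T$ with

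$$Zu=0,\quad\Gamma u=\lambda_1(\Gamma-Z)u,\qquad Zv=\Gamma v=\lambda_k(Z)v. \tag{5.3}$$

These matrices are tangent to $\mathcal M$ at $Z$. Define the cone

$$\mathcal K_Z=\{\Delta:\|\Pi_Z\Delta\|\ge\tfrac12\|\Delta\|\}.$$

For two runs on the same data we write $\Delta_t=\tilde C_t-C_t$. The following lemma is proved in the appendix.

LEMMA 5.3. *Let $\mathcal Z_*$ be a class of rank $k$ with $\rho>0$, and let $1<\kappa<2^\rho$. There are $\epsilon_0>0$ and $T_0$ with the following properties.*

(i) *Let $n\ge T_0$, and let $Z,Z'\in\mathcal Z_*$ satisfy $\|Z-Z'\|\le\epsilon_0$. Suppose that $X_t$ and $\tilde X_t$ are within $\epsilon_0$ of $Z$ for $n\le t\le2n$, and that $\Delta_n\in\mathcal K_Z$. Then $\Delta_{2n}\in\mathcal K_{Z'}$ and $\|\Pi_{Z'}\Delta_{2n}\|\ge\kappa\|\Pi_Z\Delta_n\|$.*

(ii) *Let $T>0$. A Borel set $\mathcal B\subset\mathcal M$ is null if for each $C\in\mathcal B$ there is a $Z\in\mathcal Z_*$ with $\|C/T-Z\|\le\epsilon_0$ and $(C+\mathcal K_Z)\cap\mathcal B=\{C\}$.*

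*Proof of Theorem 5.1.* For (i), we fix a class $\mathcal Z_*$ of type (a) or (b) and show that the starts with $\omega<1$ that approach it form a null set.

*Type* (a). Here $\lambda_k(C_n)=o(n)$, while $\operatorname{tr}E_n/n$ tends to $\operatorname{tr}(\Gamma-Z)>0$. Thus

$$L_{2n}-L_n\ge\frac{\operatorname{tr}E_{2n}-\operatorname{tr}E_n}{\lambda_k(C_{2n})}\longrightarrow\infty,$$

and so $L_n/\log n\to\infty$. Since $\omega<1$, there are a rational $\nu>0$ and an integer $T$ with $\sup_t\mu_t^2\le\nu<\lambda_k(C_T)$. For the data $H_{T+1},H_{T+2},\dots$, the state $C_T$ therefore lies in the exceptional null subset of $\mathcal G_\nu$ in Theorem 3.1. There are countably many pairs $(\nu,T)$, so Corollary 2.3 settles this case.

*Type* (b). Choose $2<\kappa<2^\rho$ in Lemma 5.3, and fix a positive $\epsilon\le\min\{\epsilon_0/7,\lambda_k(Z)/2\}$. Let $\mathcal B_T$ be the set of states at time $T$ with the following property: for every $n\ge T$ there is a $Z_n\in\mathcal Z_*$ such that

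$$\|X_t-Z_n\|\le\epsilon\qquad(n\le t\le2n).$$

Take $T\ge T_0$ so large that these states have $\lambda_k>1$. All later steps are then regular, and $\mathcal B_T$ is closed. By Lemma 5.2, a run that approaches $\mathcal Z_*$ has $C_T\in\mathcal B_T$ for all large $T$. By Corollary 2.3 it remains to show that $\mathcal B_T$ is null.

Suppose that two states in $\mathcal B_T$ satisfy $0\ne\Delta_T\in\mathcal K_{Z_T}$. We show by induction that $\Delta_n\in\mathcal K_{Z_n}$ for $n=2^iT$. Since $\rho\neq1$, the vectors $u$ and $v$ in (5.3) belong to different eigenvalues of $\Gamma$. Hence $\Pi_{Z_n}$ annihilates every symmetric matrix that commutes with $\Gamma$, including $Z_n$ and $\tilde Z_n$. The induction hypothesis then gives

$$\frac{\|\Delta_n\|}{n}\le2\big\|\Pi_{Z_n}\big((\tilde X_n-\tilde Z_n)-(X_n-Z_n)\big)\big\|\le4\epsilon. \tag{5.4}$$

It follows that $\|\tilde Z_n-Z_n\|\le6\epsilon$, so both runs stay within $7\epsilon$ of $Z_n$ on $[n,2n]$. Also $\|Z_{2n}-Z_n\|\le2\epsilon$. Lemma 5.3(i) completes the induction and yields

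$$\|\Delta_{2^iT}\|\ge\kappa^i\|\Delta_T\|/2.$$

This contradicts (5.4), since $\kappa>2$. By Lemma 5.3(ii), $\mathcal B_T$ is null.

This proves the first statement of (i), and the second follows from $\hat\mu_n\le1$. If $\gamma_k>0$, a convergent run has $\hat\sigma_k^{(n)}\to\infty$ and hence $\omega=0$. Together with (i), this proves (ii). $\square$

REMARK 5.2. *After scaling, (5.1) holds for periodic and quasi-periodic data. By Birkhoff's theorem it also holds for bounded observations along almost every trajectory of any system that preserves a probability measure. For all such data, the start of section 4 gives a convergent run with probability one.*

The estimate (1.3) thus decides convergence. It does not measure the error, however. On a convergent run with $\gamma_k>0$ it is $O(1/n)$, and the next theorem shows that the true angle is infinitely often larger by a power of $n$.

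THEOREM 5.4. *Assume (5.1) and $\gamma_k>\gamma_{k+1}>0$. For almost every start, if the run is convergent, then*

$$\limsup_{n\to\infty}n^\beta\theta_n=\infty\qquad\text{for every }\beta>1-\gamma_{k+1}/\gamma_k.$$

*Proof.* The optimal class is the single point $Z=\pi(\Gamma)$, and $\rho=\gamma_{k+1}/\gamma_k$. For large $t$, let $P_t^*$ be the dominant projector of $H_1+\dots+H_t$. It does not depend on the start, and adding $C_0$ to the sum would change it by $O(1/t)$. If the conclusion fails, there is therefore a rational $\alpha\in(0,\rho)$ such that, for any $\epsilon>0$ and all large $T$,

$$\|P_t-P_t^*\|\le t^{\alpha-1},\qquad\|X_t-Z\|\le\epsilon\qquad(t\ge T). \tag{5.5}$$

Choose $2^\alpha<\kappa<2^\rho$ in Lemma 5.3 and a small $\epsilon\le\epsilon_0$. Let $\mathcal B_T$ be the closed set of states at time $T$ that satisfy (5.5).

Suppose that two of these states have $0\ne\Delta_T\in\mathcal K_Z$. At $n=2^iT$, Lemma 5.3(i) gives $\Delta_n\in\mathcal K_Z$ and $\|\Delta_n\|\ge\kappa^i\|\Delta_T\|/2$. The derivative of the dominant projector at $Z$ commutes with $\Pi_Z$ and acts on its range as multiplication by $1/\gamma_k$. Hence

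$$2n^{\alpha-1}\ge\|\tilde P_n-P_n\|\ge\Big(\frac1{2\gamma_k}-O(\epsilon)\Big)\frac{\|\Delta_n\|}{n},$$

which is impossible for large $i$. Thus $\mathcal B_T$ is null by Lemma 5.3(ii), and Corollary 2.3 finishes the proof. $\square$

## 6. Two examples.

We first show that the alternative $\omega=1$ can occur on an open set of starts. The condition $\sigma_k(B_0)>1$ in Theorem 5.1 therefore cannot be relaxed to any smaller threshold.

THEOREM 6.1. *Let $k=1$, $m=5$, and $0<h_0<1$. There are columns satisfying (5.1) with $\Gamma=\frac16\operatorname{diag}(2,1,1,1,1)$, and a neighborhood of $\sqrt{h_0}\,e_1$, with the following property. Every run that starts in this neighborhood has $\hat\sigma_1^{(n)}<1$ for all $n$, and its computed subspace has no limit.*

*Proof.* Let $i_0,i_1,\dots$ repeat the pattern $1,2,3,1,4,5$, in which any three consecutive indices are distinct. Put

$$h_t=1-(1-h_0)2^{-t},\qquad g_t=(h_{t+1}-h_t)/2,\qquad a_t=\sqrt{h_t}\,e_{i_t}.$$

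Then $g_{t+1}=g_t/2$. Writing $C_t=b_tb_t^T$, we prove by induction that

$$\|b_t\|^2\le h_t+g_t,\qquad|b_t(i)|\le g_t/4\quad(i\ne i_t),\qquad|b_t(i_{t+1})|\le g_t^2/8. \tag{6.1}$$

For $t=0$ this holds in a neighborhood of $\sqrt{h_0}\,e_1$.

We have $b_{t+1}=sb_t+ca_{t+1}$, where $(s,c)$ is a dominant unit eigenvector of

$$\begin{bmatrix}\|b_t\|^2&p\\p&h_{t+1}\end{bmatrix},\qquad|p|=|a_{t+1}^Tb_t|\le g_t^2/8.$$

The corresponding eigenvalue $\|b_{t+1}\|^2$ lies between $h_{t+1}$ and $h_{t+1}+|p|\le h_{t+1}+g_{t+1}$. It exceeds $\|b_t\|^2$ by at least $g_t$, so the first row gives $|s|\le|p|/g_t\le g_t/8$.

For $i\ne i_{t+1}$ we have $b_{t+1}(i)=sb_t(i)$, whose modulus is at most $g_t/8=g_{t+1}/4$. For $i=i_{t+2}$, which also differs from $i_t$, the modulus is at most $g_t^2/32=g_{t+1}^2/8$. This proves (6.1). Thus $\|b_t\|<1$, and the computed subspace follows the axes $e_{i_t}$ forever. $\square$

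The second example shows that the product of the dimension and $\log n$ in Theorem 4.1 is necessary.

THEOREM 6.2. *There is an absolute constant $c>0$ with the following property. For all $1\le k<m$ there are sequences of $n=n(s)$ columns of norm at most 1, with $n(s)\to\infty$, such that for almost every $B_0$ with $\sigma_k(B_0)>1$ and all sufficiently large integers $s$,*

$$\|A-\hat A\|_2^2\ge c\,(m-k)(\log n)\,\sigma_2^2.$$

*Proof.* The constants in $O(\cdot)$ may depend on $m$ and $B_0$. Let $Z$ be the projector on the span of $e_1,\dots,e_k$.

The data begin with $s$ repetitions of $e_1,\dots,e_k$. By Theorem 5.1, for almost every such start the run on the infinite periodic sequence is convergent. From some step on, (4.5) therefore holds with $UU^T=Z$. Since $\operatorname{tr}(U_\perp^TE_tU_\perp)\le\operatorname{tr}C_0$, the matrices $E_t$ are bounded, and

$$C_{ks}=sZ+O(1). \tag{6.2}$$

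We next use that a plane rotation is a product of positive definite matrices [5]. Indeed, for noncommuting positive definite $S_1$ and $S_2$, the matrix $S_1S_2(S_2S_1^2S_2)^{-1/2}$ is a nontrivial rotation. Continuity and transposition give all small angles, and powers give the rest. After scaling and diagonalizing the factors, we can write a fixed multiple of the rotation by a right angle as a finite product of matrices $\exp(\alpha ww^T)$, with $\alpha>0$ and $\|w\|=1$. Let $c_0$ be the sum of these numbers $\alpha$. It is an absolute constant.

Put $p=m-k$, $u=e_{k+1}$, and $v_j=e_{k+1+j}$. Let $R_j$ be this scaled rotation in the plane of $u$ and $v_j$, extended by the identity, and let $G=\exp(\frac14(\log s)uu^T)$. Consider the factors

$$G,\ R_1,\ G,\ R_2,\ \dots,\ R_{p-1},\ G$$

in this order. For each elementary factor $\exp(\alpha ww^T)$, append $\lceil\alpha s\rceil$ equal columns along $w$ whose squared norms add up to $\alpha s$. This gives $O(s\log s)$ further columns, all of norm at most 1.

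Over any consecutive stretch of these columns, the product of the matrices $e^{H_t/s}$ has norm $O(s^{1/4})$. The reason is that a coordinate stretched by $G$ is moved to $v_j$ by the next rotation and is not touched again. An incomplete rotation at either end contributes a bounded factor.

These columns leave the state $sZ$ fixed. Put $\Delta_t=C_t-sZ$. As long as $\|\Delta_t\|\le s^{1/3}$, (2.7) and (2.8) give

$$\Delta_{t+1}=\mathcal T_{t+1}\Delta_t+O(s^{-4/3}).$$

Here $\mathcal T_t$ fixes the two diagonal blocks and multiplies the block $(I-Z)\Delta Z$ on the left by $e^{H_t/s}$. Summing from (6.2), we obtain

$$\|\Delta_{t+1}\|\le O(s^{1/4})\big(1+s^{-1/3}\log s\big).$$

For large $s$ this is less than $s^{1/3}$, so by induction the bound holds to the end. Therefore

$$\|A-\hat A\|_2^2\ge u^T(AA^T-C_n)u\ge\tfrac14\,p\,s\log s-s^{1/3}.$$

On the other hand, compressing $AA^T$ to $u^\perp$ gives $\sigma_2^2\le\max\{1,c_0\}\,s+\|C_0\|_2$. Since $\log n/\log s\to1$, the theorem follows. $\square$

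REMARK 6.1. *For the start of section 4, this lower bound holds with probability tending to one. Let $k\le m/2$, and let $n\to\infty$ with $m$, $k$, and $\delta$ fixed. Then (4.3) is sharp up to an absolute constant for $1\le r\le k/2$, and (4.4) is sharp up to a factor of order $k$.*

## 7. Conclusions.

We have analyzed the incremental SVD of [8] as a map of its starting block, with the data held fixed. The inverse and the Jacobian of this map take the place of statistical assumptions on the columns. For columns of norm at most 1 and exact arithmetic, we obtained these results:

- If $AA^T/n$ has a limit, one pass converges to its best rank $k$ approximations from almost every start with $\sigma_k(B_0)>1$. Below this threshold an open set of starts can fail.
- If the limit has rank at least $k$, the estimate (1.3) decides convergence for almost every start. If $\gamma_k>\gamma_{k+1}>0$, it nevertheless underestimates the angle infinitely often by a power of $n$, for almost every start that gives a convergent run.
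- For arbitrary data, a random start gives an error factor $O(\sqrt{mk\log(kn)})$ with high probability. A factor of order $\sqrt{(m-k)\log n}$ cannot be avoided as $n\to\infty$.

## Appendix.

*Proof of Lemma 2.2.* The two ways in which regularity can fail define semialgebraic subsets of $\mathcal M$. It suffices to show that each has empty interior.

Suppose first that $\lambda_k(C+H)=\lambda_{k+1}(C+H)$ on an open set. Pass to an open subset on which the multiplicity $p\ge2$ of this eigenvalue is minimal, and hence constant. Choose $C$ there in general position, so that each eigenspace $\mathcal E$ of $H$ satisfies $\mathcal E\cap\ker C=\{0\}$ or $\mathcal E+\ker C=\mathbb R^m$. Let $W$ be an orthonormal basis of the eigenspace of $C+H$ for $\nu=\lambda_k(C+H)$.

For $y\in\operatorname{Im}C$, this eigenvalue does not split along the curve $C+\tau yy^T$ in $\mathcal M$. Thus $W^Tyy^TW$ is a multiple of $I_p$, which forces $W^Ty=0$. It follows that $\operatorname{Im}W\subset\mathcal E\cap\ker C$, where $\mathcal E$ is the eigenspace of $H$ for $\nu$. By general position, $\mathcal E$ contains a $k$-dimensional complement of $\ker C$. On this complement $C+H-\nu I$ is positive definite, so $\lambda_k(C+H)>\nu$, a contradiction.

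Suppose next that $S$ is singular on an open set without ties. Choose a point there at which the rank of $P_+P$ is maximal, and hence locally constant. There are nonzero vectors

$$z\in\operatorname{Im}P_+\cap\ker P,\qquad y\in\operatorname{Im}P\cap\ker P_+.$$

They are left and right null vectors of $P_+P$. Because the rank is constant, every tangent direction satisfies

$$0=z^T\frac{d}{d\tau}(P_+P)\,y=z^T\dot P_+y+z^T\dot Py.$$

Take the tangent direction $\dot C=zy^T+yz^T$, and use coordinates in an eigenbasis of $C+H$. The formula for the derivative of a projector gives

$$z^T\dot P_+y=\sum_{j\le k<i}\frac{z_j^2y_i^2}{x_j-x_i}>0,\qquad z^T\dot Py=\|z\|^2\,y^TC^\dagger y>0,$$

again a contradiction. $\square$

*Proof of Lemma 5.3.* All estimates below are uniform in $Z\in\mathcal Z_*$, and $o(1)$ refers to $n\to\infty$. Write $\mathcal A(H)=\pi''(Z)[H,\cdot\,]$, so that $\mathcal A$ is linear in $H$ and $\mathcal A(\Gamma)=\mathcal L_Z$. By (2.7) with $s=t$,

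$$\Delta_{t+1}=\Big(I+\frac1t\big(\mathcal A(H_{t+1})+O(\epsilon_0+1/n)\big)\Big)\Delta_t\qquad(n\le t<2n).$$

Summation by parts and (5.1) show that

$$\mathcal W_t\doteq\sum_{j=n}^{t-1}\frac1j\,\mathcal A(H_{j+1}-\Gamma)=o(1)$$

uniformly for $n\le t\le2n$. The matrices $Y_t=(I-\mathcal W_t)\Delta_t$ therefore satisfy

$$Y_{t+1}=\Big(I+\frac1t\big(\mathcal L_Z+O(\epsilon_0)+o(1)\big)\Big)Y_t.$$

Since $\sum_{t=n}^{2n-1}1/t\to\log2$, we conclude that

$$\|\Delta_{2n}-2^{\mathcal L_Z}\Delta_n\|\le\big(O(\epsilon_0)+o(1)\big)\|\Delta_n\|. \tag{A.1}$$

Let $\rho'<\rho$ be the next distinct eigenvalue of $\mathcal L_Z$. For $0\ne\Delta\in\mathcal K_Z$, the matrix $\Delta^*=2^{\mathcal L_Z}\Delta$ satisfies

$$\|\Pi_Z\Delta^*\|=2^\rho\|\Pi_Z\Delta\|,\qquad\frac{\|\Pi_Z\Delta^*\|}{\|\Delta^*\|}\ge\big(1+3\cdot4^{\rho'-\rho}\big)^{-1/2}>\frac12.$$

Both conclusions of (i) thus hold for $\Delta^*$ and $Z'=Z$, with margins that do not depend on $Z$ or $\Delta$. On the class, $Z^\dagger$ is a fixed polynomial in $Z$, and $\Pi_Z$ is a fixed polynomial in $\mathcal L_Z$. Hence $\Pi_{Z'}-\Pi_Z=O(\epsilon_0)$. Together with (A.1), this proves (i) for small $\epsilon_0$ and large $T_0$.

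For (ii), the tangent space of $\mathcal M$ at $C$ is the same as at $C/T$. For small $\epsilon_0$ it is close to the tangent space at $Z$, which contains the range of $\Pi_Z$. It therefore contains an interior vector of $\mathcal K_Z$, and $(C+\mathcal K_Z)\cap\mathcal M$ has positive lower density at $C$. No point of $\mathcal B$ is then a density point of $\mathcal B$, and $\mathcal B$ is null by Lebesgue's density theorem. $\square$

## REFERENCES

[1] P.-A. Absil and J. Malick, *Projection-like retractions on matrix manifolds*, SIAM J. Optim., 22 (2012), pp. 135–158.

[2] Z. Allen-Zhu and Y. Li, *First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate*, in Proceedings of FOCS, 2017; arXiv:1607.07837.

[3] R. Arora, A. Cotter, and N. Srebro, *Stochastic optimization of PCA with capped MSG*, in Advances in Neural Information Processing Systems 26, 2013; arXiv:1307.1674.

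[4] C. G. Baker, K. A. Gallivan, and P. Van Dooren, *Low-rank incremental methods for computing dominant singular subspaces*, Linear Algebra Appl., 436 (2012), pp. 2866–2888.

[5] C. S. Ballantine, *Products of positive definite matrices. I*, Pacific J. Math., 23 (1967), pp. 427–433.

[6] M. Benaïm, *Dynamics of stochastic approximation algorithms*, in Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, Berlin, 1999, pp. 1–68.

[7] M. Brand, *Incremental singular value decomposition of uncertain data with missing values*, in Proceedings of ECCV, 2002, pp. 707–720.

[8] Y. Chahlaoui, K. Gallivan, and P. Van Dooren, *Recursive calculation of dominant singular subspaces*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 445–463.

[9] H. Fareed and J. R. Singler, *Error analysis of an incremental POD algorithm for PDE simulation data*, arXiv:1803.06313, 2018.

[10] F. Feppon and P. F. J. Lermusiaux, *A geometric approach to dynamical model order reduction*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 510–538.

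[11] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, *Frequent Directions: Simple and deterministic matrix sketching*, SIAM J. Comput., 45 (2016), pp. 1762–1792.

[12] O. Koch and C. Lubich, *Dynamical low-rank approximation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 434–454.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, in Proceedings of COLT, 2016, pp. 1246–1257.

[14] A. Levy and M. Lindenbaum, *Sequential Karhunen–Loeve basis extraction and its application to images*, IEEE Trans. Image Process., 9 (2000), pp. 1371–1374.

[15] I. Panageas, G. Piliouras, and X. Wang, *First-order methods almost always avoid saddle points: The case of vanishing step-sizes*, in Advances in Neural Information Processing Systems 32, 2019.

[16] E. Price and Z. Xun, *Spectral guarantees for adversarial streaming PCA*, in Proceedings of FOCS, 2024; arXiv:2408.10332.

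[17] H. Uhlig, *On singular Wishart and singular multivariate beta distributions*, Ann. Statist., 22 (1994), pp. 395–405.
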